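# The Price of Learning to Stabilize: Unknown Linear Systems with Unbounded States and Affine Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of an unknown linear system along a single trajectory, when the noise variance can be as large as $\sigma_0^2+\sigma_1^2(|x|^2+|u|^2)$. For a known system, bounded average cost can be guaranteed exactly when $\rho=\sigma_1^2\|P\|<1$, where $P$ solves the Riccati equation. We show that a learner can handle this entire range with high probability, for every stabilizable system. It needs no initial stabilizer, no excitation from the noise, and no moments beyond the second. With $d$ states, $m$ inputs and $n=d+m$, learning inflates the cost by a factor $\exp(\widetilde O(n^2))$, and this dependence on $n$ is attainable in polynomial time. We prove that $\exp(\Omega(m^2))$ is unavoidable for every fixed $\rho>0$. For light-tailed noise with $m\ge d$ and $\rho\le1/2$, the largest moment of the stage cost that a learner can keep bounded has order $\Theta(1/(\rho n))$. In particular, the noise threshold for adaptive mean-square stabilization is $\rho=\Theta(1/n)$.

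## 1 Introduction

A basic task in learning-based control is to regulate the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^m,$$
so that $\mathrm{Cost}_T=\sum_{t<T}|z_t|^2$ stays small, where $z_t=(x_t,u_t)$. Suppose that the noise is centered and has affine variance:
$$\mathbb E[w_t\mid\mathcal F_t]=0\quad\text{and}\quad \mathbb E[|w_t|^2\mid\mathcal F_t]\le\sigma_0^2+\sigma_1^2|z_t|^2.\tag{1}$$
When $(A,B)$ is known, the situation is simple. The ordinary linear-quadratic regulator has bounded average cost if $\rho=\sigma_1^2\|P\|<1$, and no controller can guarantee this if $\rho\ge1$ (Proposition 1). Thresholds of this kind are classical [WW76, AKG77].

How much of this margin survives when $(A,B)$ must be learned, and at what cost? For bounded noise, Chen and Hazan [CH21] showed that learning from scratch has a price exponential in the dimension. Their method identifies the system with inputs large enough to drown out the noise. Chen, Ghai, Hazan and Megretski [CGHM21] extended it to deterministic errors proportional to the state, for invertible $B$ and relative error $O(1/\sqrt d)$. They asked about underactuated systems, optimal robustness, and errors that also affect the inputs. We answer the counterparts of these questions for the stochastic model (1).

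The case $\sigma_1>0$ matters whenever actuators or coefficients fluctuate, and it changes the learning problem. A larger input now creates larger noise. Each observation therefore carries limited information, and the state keeps growing while that information is collected.

### 1.1 Contributions, Challenges and Main Insights

Let $n=d+m$. The table summarizes our results for $\rho\le 1/2$; the theorems cover all $\rho<1$. The *gain* $G$ is the factor in a guarantee $\mathrm{Cost}_T\le G(|x_0|^2+\sigma_0^2T)$.

| Quantity | Achieved | Limit for any learner |
|---|---|---|
| $\log G$, constant confidence, two moments | $\widetilde O(n^2)$ | $\Omega(\rho^2m^2)$ |
| $\log G$, confidence $1-\delta$, light tails | $\widetilde O(n^2+n\log\frac1\delta)$ | $\Omega(\rho^2m^2+\rho m\log\frac1\delta)$ |
| Order of bounded moments, light tails | $\Omega(1/(\rho n))$ | $O(1/(\rho m))$ |

When $m\ge d$, the first two rows match up to logarithms for fixed $\rho$. The last row matches up to absolute constants.

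**Main Challenge 1: Growth during identification.** A poorly conditioned system needs an accurate model. If the state grew at a constant rate until that accuracy was reached, $\log G$ would be polynomial in $\|P\|$.

*Key Insight 1: Growth is paid for by information.* The logarithmic growth of a model's value function is at most a multiple of its *squared* normalized prediction error (Lemma 2). Regression controls the sum of these errors, and the resulting factor $\sigma_1^2$ cancels $\|P\|$.

**Main Challenge 2: No excitation and no tails.** An uncontrollable direction may remain unobserved for an arbitrarily long time and then receive a large shock. So there is no fixed time after which the model is accurate.

*Key Insight 2: Learn only at informative times.* We update only when the current direction is uncertain. The number of such steps has a deterministic bound that does not depend on $T$ (Lemma 7). Every other step has essentially the drift of the optimal regulator.

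**Main Challenge 3: Rare misleading data.** Moments of the state are governed by unlikely runs of noise. With ordinary least squares, one such run can be charged in every later epoch.

*Key Insight 3: Forget in proportion to what is learned.* Discounting the data by $2^{-1/n}$ whenever the determinant quadruples limits the total charge for a misleading run to $O(n)$ epochs' worth. This removes all logarithmic factors from the moment threshold.

**Related Work.** Self-tuning regulators have a long asymptotic theory for noise of bounded conditional variance [GRC81, GC91]. Finite-time stabilization was studied in [FTM19, CH21], with noise that does not grow with the state. For deterministic errors proportional to the state, [CGHM21] obtain gain $\exp(\widetilde O(d))$ under full actuation. The general method of [CP88] has a doubly exponential gain bound. Both need a pathwise bound on the error, which (1) does not provide. Work on learning with multiplicative noise [GES19, CoP22] treats independent random coefficients and bounds the quality of the learned controller, rather than the cost paid while an unstable system is being learned.

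Our proofs use several existing techniques. Optimistic models and determinant-based epochs come from [AS11], and normalized dead zones from robust adaptive control [KA86]. Faw et al. [FTC+22] handle affine variance in AdaGrad-Norm by separating the times with good drift from a few exceptional times, which they count with a logarithmic potential. We use a split of the same kind. Leverage-dependent weights and clipping appear in heavy-tailed bandits [LS24, WZZZ25], variable forgetting in [FKY81], and the explore-or-exploit dichotomy in [KS02]. Our lower bound uses a Gaussian prior, as [RT10] do for linear bandits.

## 2 Preliminaries

Write $\Theta=[A\;B]$, so that $x_{t+1}=\Theta z_t+w_t$. The initial state is deterministic, and $z_0,\dots,z_t$ are $\mathcal F_t$-measurable. We abbreviate $\mathbb E[\cdot\mid\mathcal F_t]$ to $\mathbb E_t$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Also $|x|_P^2=x^\top Px$ and $\|E\|_V=\|EV^{1/2}\|_F$. We assume that an upper bound on $\sigma_0$ is known, and rescale so that $\sigma_0=1$.

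Define the Riccati iterates by $P_0=0$ and
$$|x|^2_{P_{k+1}}=\min_u\big\{|z|^2+|\Theta z|_{P_k}^2\big\},\qquad z=(x,u).$$
If $\Theta$ is stabilizable, they increase to the optimal noiseless cost matrix $P=P(\Theta)\succeq I$. The optimal feedback $K=K(\Theta)$ then satisfies
$$|x|_P^2=|z|^2+|\Theta z|_P^2\quad\text{for }z=(x,Kx).\tag{2}$$
Otherwise we set $\|P(\Theta)\|=\infty$. The map $\Theta\mapsto\|P(\Theta)\|=\sup_k\|P_k\|$ is lower semicontinuous, so the class
$$\mathcal S(R,p)=\{\Theta:\|\Theta\|\le R,\ \|P(\Theta)\|\le p\}$$
is compact. Ties between minimizers are broken measurably.

**Assumption 1 (Centered noise).** $\mathbb E_t w_t=0$.

**Assumption 2 (Affine variance).** $\mathbb E_t|w_t|^2\le1+\sigma_1^2|z_t|^2$.

**Assumption 3 (Noise margin).** $\Theta$ is stabilizable and $\rho:=\sigma_1^2\|P\|<1$.

The law of $w_t$ may depend on the whole past and may be degenerate. Some results use the following light-tail condition, which implies Assumption 2 by Jensen's inequality:
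$$\mathbb E_t\exp\!\Big(\frac{|w_t|^2}{1+\sigma_1^2|z_t|^2}\Big)\le e.\tag{LT}$$

Our benchmark is the performance of a controller that knows $\Theta$.

**Proposition 1 (Known system).** *Let $\Theta$ be stabilizable. Put $J^*=\|P\|/(1-\rho)$ if $\rho<1$, and $J^*=\infty$ otherwise. Under Assumptions 1 and 2, the feedback $K$ has $\limsup_T\mathbb E\,\mathrm{Cost}_T/T\le J^*$. For some noise satisfying these assumptions, every controller has $\liminf_T\mathbb E\,\mathrm{Cost}_T/T\ge J^*$.*

The constant $1$ in Assumption 3 cannot be raised for high-probability guarantees either. Take $\Theta=0$, $\sigma_1=1$ and $w_t=\pm(1+|z_t|^2)^{1/2}e_1$ with random signs. Then $\rho=1$, and $|x_t|^2\ge t$ on every path.

## 3 Motivating the Proof

Suppose that we play the regulator of a wrong model $\widetilde\Theta$. The starting point of the analysis is a bound on the damage done in one step.

**Lemma 2 (Growth versus prediction error).** *Let $\widetilde\Theta$ be stabilizable, with $\widetilde P=P(\widetilde\Theta)$ and $\tilde p=\|\widetilde P\|$. For $b>0$ and $z=(x,K(\widetilde\Theta)x)$, put*
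$$s^2=b^2+|z|^2,\qquad U=b^2+|x|_{\widetilde P}^2,\qquad \varepsilon=|(\widetilde\Theta-\Theta)z|/s.$$
*Then $s^2\le U\le\tilde ps^2$, and for every $\eta\in(0,1]$,*
$$b^2+|\Theta z|^2_{\widetilde P}\le\Big(1+\frac{2\tilde p\varepsilon^2}{\eta}\Big)U-|z|^2+\eta s^2.$$

Here is the heuristic consequence. If $\tilde p\le\|P\|$, the noise adds at most $\|P\|+\rho|z|^2$ in expectation. With $\eta=(1-\rho)/2$, the drift stays negative apart from the multiplicative factor. The logarithm of the accumulated factor is of order $\|P\|\sum_t\varepsilon_t^2$.

After dividing each sample by $s_t$, the noise has variance at most about $1/\|P\|$. A confidence ellipsoid then has squared radius $\widetilde O(n/\|P\|)$, and the total leverage of the samples is $\widetilde O(n)$. This suggests $\log G=\widetilde O(n^2)$. To prove it, we must keep the ellipsoid valid with two moments, without knowing $\sigma_1$ or $\|P\|$. We must also keep $\log T$ out of the exponent, since it would make the cost bound superlinear.

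## 4 Main Results

The first two controllers are given $\delta\in(0,1/2)$ and a crude bound
$$R\ge\max\{2,\ \|\Theta\|,\ \|P\|,\ 1/(1-\rho)\}.$$
The notation $\widetilde O$ hides absolute constants and powers of $\log(nR)$.

**Theorem 3 (The full margin is learnable).** *Under Assumptions 1–3, the controller of Section 4.2 has the following properties.*

*(i) For every $T\ge1$, with probability at least $1-\delta$, we have $\mathrm{Cost}_T\le G(|x_0|^2+T)$, where*
$$\log G=\widetilde O\Big(\frac{n^2+n^{3/2}\log(1/\delta)}{1-\rho}\Big).$$
*If (LT) is known to hold, $n^{3/2}$ can be replaced by $n$.*

*(ii) There is an event $\mathcal E$ of probability at least $1-\delta$ such that*
$$\limsup_T\ \mathbb E[\mathbb 1_{\mathcal E}\mathrm{Cost}_T]/T\le(1+1/R)J^*.$$

Part (ii) shows that the large factor is a transient. This controller solves $\widetilde O(n)$ nonconvex optimistic planning problems in total. They can be avoided at the expense of the dependence on $R$.

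**Theorem 4 (Polynomial time).** *Theorem 3(i) also holds, with $\log G$ multiplied by a constant depending only on $R$, for a controller that uses $\mathrm{poly}(n,R)$ arithmetic operations and one singular value decomposition of size $\mathrm{poly}(n,R)$ per step.*

The next two results concern the class $\mathcal S(R,p)$, and we write $\bar\rho=\sigma_1^2p$. The first has no failure event.

**Theorem 5 (Bounded moments).** *Let $0<\bar\rho<1$ and $0<q\le(1-\bar\rho)/(30000\,\bar\rho n)$. There are a controller and a constant $C$, depending only on $(n,R,p,\sigma_1,q)$, such that*
$$\sup_t\mathbb E|z_t|^{2q}\le C(1+|x_0|^{2q})$$
*for every $\Theta\in\mathcal S(R,p)$ and every noise satisfying Assumption 1 and (LT).*

**Theorem 6 (Lower bounds).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d,m\ge1$, $p\ge5$, $0<\bar\rho<1$ and $x_0=e_1$. There is a centered, conditionally Gaussian noise satisfying (LT) such that, for every possibly randomized controller:*

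*(i) If $\delta\le1/10$ and $6\le T\le c_0\bar\rho m\,(\bar\rho m+\log(1/\delta))$, then $\Pr(|x_T|\ge2^T)>\delta$ for some $\Theta\in\mathcal S(300,p)$.*

*(ii) If $q\ge C_0/(\bar\rho m)$, then $\sup_t\mathbb E|x_t|^{2q}=\infty$ for some $\Theta\in\mathcal S(300,p)$.*

Part (i) forces $G\ge4^T/(T+2)$. Taking $q=1$ in the last two theorems shows that adaptive mean-square stabilization is possible when $\bar\rho\le1/(60000n)$ and impossible when $\bar\rho\ge C_0/m$.

### 4.1 Counting the Informative Times

Set $s_t^2=R+|z_t|^2$ and normalize the data:
$$\phi_t=z_t/s_t,\qquad \xi_t=w_t/s_t,\qquad y_t=x_{t+1}/s_t=\Theta\phi_t+\xi_t.$$
Then $|\phi_t|\le1$. Moreover $1+\sigma_1^2|z_t|^2\le s_t^2/\|P\|$, so $\mathbb E_t|\xi_t|^2\le1/\|P\|$.

**Key Idea: Take small steps, and only in uncertain directions.** For a threshold $\theta\in(0,1]$, let
$$L=2\log\frac{16nR^2}{\theta^4},\qquad\kappa=\sqrt{nL},\qquad N=16nL+\frac4\lambda\log\frac3\delta.$$
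Here $\lambda=1/(18\kappa)$ in general, and $\lambda=1/18$ under (LT).

**Definition (The estimator).** Start from $\widehat\Theta_0=0$ and $V_0=I/(4nR^2)$. At time $t$, the controller supplies an $\mathcal F_t$-measurable variance proxy $v_t\in(0,1]$. Put $r_t=|\phi_t|_{V_t^{-1}}$, and call $t$ *active* if $r_t>\theta$. At inactive times nothing changes. At active times, put $\nu_t=\max\{r_t^2,v_t\}$ and $a_t=1/(N\nu_t)$, and update
$$V_{t+1}=V_t+a_t\phi_t\phi_t^\top,\qquad \widehat\Theta_{t+1}=\widehat\Theta_t+a_t\,\mathrm{clip}_t(y_t-\widehat\Theta_t\phi_t)\,\phi_t^\top V_{t+1}^{-1}.$$
The map $\mathrm{clip}_t$ is the projection onto the centered ball of radius $2\kappa\nu_t/r_t$.

Let $\ell_t=a_tr_t^2$ at active times, and $\ell_t=0$ otherwise. Let $D_t=\|\widehat\Theta_t-\Theta\|^2_{V_t}$, and let $\tau$ be the first time with $D_t>1$.

**Lemma 7.** *For any adapted inputs:*

*(i) On every path, $\log(\det V_t/\det V_0)\le nL$ for all $t$, and $\sum_t\ell_t\le2nL$. There are at most $2nLN/\theta^2$ active times.*

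*(ii) If $v_t\ge1/\|P\|$ for all $t<\tau$, then $\Pr(\tau<\infty)\le\delta/3$.*

### 4.2 Tuning the Noise Level via Optimism

**Key Idea: An optimistic model also bounds the noise.** If $\tilde p\le\|P\|$, then $1/\tilde p$ is a valid variance proxy. It is also the right size to cancel the factor $\tilde p$ in Lemma 2.

**The controller of Theorem 3.** Run the estimator with $\theta=1/(48R^3)$. Start an epoch at time $0$, and a new one whenever $\det V_t$ is at least four times its value at the start of the current epoch. At the start of an epoch, choose
$$\widetilde\Theta\in\arg\min\big\{\|P(\Theta')\|:\ \|\Theta'\|\le R,\ \|\Theta'-\widehat\Theta_t\|_{V_t}\le1\big\}.$$
Throughout the epoch, play $u_t=K(\widetilde\Theta)x_t$ and supply $v_t=1/\|P(\widetilde\Theta)\|$. If no feasible model is stabilizable, stop updating and play zero forever.

### 4.3 Bounding Moments via Forgetting

**Key Idea: Discount old errors at rate $1/n$ per epoch.** This gives up only half of the growth of $\log\det V_t$.

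**The controller of Theorem 5.** Normalize by $s_t^2=\sigma_1^{-2}+|z_t|^2$, and start from $\widehat\Theta_0=0$ and $V_0=I$. Update at every step, with $a_t=\sigma_1^{-2}$ and no clipping. When $\det V$ reaches at least four times its value at the start of the epoch, replace $V$ by $2^{-1/n}V$ and start a new epoch. At the start of each epoch, let $\widetilde\Theta$ be a point of $\mathcal S(R,p)$ nearest to $\widehat\Theta$ in $\|\cdot\|_V$, and play $u_t=K(\widetilde\Theta)x_t$ during the epoch. Restart the whole procedure every $H$ steps, where $H$ is a constant chosen in Appendix E.

### 4.4 Putting the Pieces Together

Lemmas 2 and 7 bound the product of all growth factors by a deterministic constant, which gives Theorem 3 (Appendix C). Replacing optimism by a finite-horizon exploration test gives Theorem 4 (Appendix D). With forgetting, the product has moments of order $1/(\bar\rho n)$, which gives Theorem 5 (Appendix E). For Theorem 6, we hide the direction in which the inputs act on one unstable mode (Appendix F).

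## 5 Conclusion

Under affine variance, a learner that accepts a small failure probability keeps the full noise margin of the optimal regulator. It pays with a transient whose logarithm is quadratic in the dimension. A learner that must bound the expected cost loses a factor of the dimension in the margin itself.

Three gaps remain. Our bounds do not match when $m\ll d$. With only two moments, the dependence on $\delta$ is tight only for $\log(1/\delta)=\widetilde O(\sqrt n)$. Finally, the constant in Theorem 4 is exponential in a power of $R$, and we do not know whether an efficient controller can match Theorem 3 in this parameter.

## Appendix A: Preliminaries

**Proof of Proposition 1.** Under the feedback $K$, identity (2) gives
$$\mathbb E_t|x_{t+1}|_P^2\le|x_t|_P^2-(1-\rho)|z_t|^2+\|P\|.$$
Summing proves the upper bound.

For the lower bound, let $v$ be a unit top eigenvector of $P$. Take $w_t=\pm(1+\sigma_1^2|z_t|^2)^{1/2}v$ with independent fair signs. We may assume that $c_T=\mathbb E\,\mathrm{Cost}_T$ is finite for all $T$. For any input,
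$$|z_t|^2+\mathbb E_t|x_{t+1}|^2_{P_j}\ge|x_t|^2_{P_{j+1}}+(1+\sigma_1^2|z_t|^2)|v|^2_{P_j}.$$
Sum over $t<T$ with $j=T-1-t$, and keep the noise terms with $j\ge k$. This gives $c_T\ge|v|_{P_k}^2(T-k+\sigma_1^2c_{T-k})$. Dividing by $T$, letting $T\to\infty$ and then $k\to\infty$, we find that $J=\liminf c_T/T$ satisfies $J\ge\|P\|+\rho J$. Hence $J\ge J^*$. ∎

**Proof of Lemma 2.** By (2), $|z|^2\le|x|^2_{\widetilde P}\le\tilde p|z|^2$, so $s^2\le U\le\tilde ps^2$. Also $|\widetilde\Theta z|^2_{\widetilde P}=|x|^2_{\widetilde P}-|z|^2\le U$. Squaring the inequality $|\Theta z|_{\widetilde P}\le|\widetilde\Theta z|_{\widetilde P}+\sqrt{\tilde p}\,\varepsilon s$ gives
$$b^2+|\Theta z|^2_{\widetilde P}\le U-|z|^2+2\sqrt{\tilde pU}\,\varepsilon s+\tilde p\varepsilon^2s^2.$$
The cross term is at most $\eta s^2+\tilde p\varepsilon^2U/\eta$. The last term is at most $\tilde p\varepsilon^2U/\eta$. ∎

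We also need the standard recursive least-squares identity and an exponential bound on its right side.

**Lemma 8.** *Let $V^+=V+a\phi\phi^\top$ and $\widehat\Theta^+=\widehat\Theta+a(\Theta\phi+\xi-\widehat\Theta\phi)\phi^\top(V^+)^{-1}$. With $\ell=a|\phi|^2_{V^{-1}}$ and $\hat e=(\widehat\Theta-\Theta)\phi$,*
$$\|\widehat\Theta^+-\Theta\|_{V^+}^2-\|\widehat\Theta-\Theta\|_V^2=\frac a{1+\ell}\big(\ell|\xi|^2+2\langle\xi,\hat e\rangle-|\hat e|^2\big).$$

*Proof.* We have $a\phi^\top(V^+)^{-1}\phi=\ell/(1+\ell)$. Expanding the square, the left side equals
$$a|\hat e|^2+2a\langle\xi-\hat e,\hat e\rangle+\frac{a\ell}{1+\ell}|\xi-\hat e|^2=a|\xi|^2-\frac{a|\xi-\hat e|^2}{1+\ell}.\qquad∎$$

**Lemma 9.** *Let $Y$ be a random vector, $f$ a fixed vector, $\ell\ge0$ and $0<\lambda\le1/18$. Suppose that one of the following holds:*

*(a) $\mathbb Ee^{|Y|^2}\le e$;*

*(b) $\mathbb E|Y|^2\le1$, and almost surely $2\lambda\ell|Y|^2\le1$ and $4\lambda|Y||f|\le1$.*

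*Then*
$$\log\mathbb E\exp\Big(\lambda\,\frac{\ell|Y|^2+2\langle Y,f\rangle-|f|^2}{1+\ell}\Big)\le2\lambda\Big(\frac\ell{1+\ell}+|\mathbb EY|^2\Big).$$

*Proof.* Under (a), every vector $h$ satisfies
$$\mathbb Ee^{\langle h,Y\rangle}\le\exp\big(|h||\mathbb EY|+|h|^2\big).\tag{3}$$
For $|h|\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. For $|h|>1$, use $\langle h,Y\rangle\le(|h|^2+|Y|^2)/2$.

Put $\lambda'=\lambda/(1+\ell)$. Under (b), inequality (3) holds for $h=4\lambda'f$, because $e^x\le1+x+x^2$ on $[-1,1]$. In both cases $\mathbb Ee^{2\lambda'\ell|Y|^2}\le e^{4\lambda'\ell}$, by Jensen's inequality under (a) and by $e^x\le1+2x$ on $[0,1]$ under (b). By Cauchy–Schwarz, the logarithm in the statement is at most
$$2\lambda'\ell+2\lambda'|f||\mathbb EY|+8\lambda'^2|f|^2-\lambda'|f|^2.$$
Since $8\lambda'\le1/2$, this is at most $2\lambda'\ell+2\lambda'|\mathbb EY|^2$. ∎

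## Appendix B: Few Times Are Active, and the Ellipsoid Stays Valid

**Proof of Lemma 7(i).** At an active time, $\theta^2/N\le\ell_t\le1/N$ and $a_t\le1/(N\theta^2)$. After $k$ active times, let
$$\Lambda=\log(\det V/\det V_0)=\sum_t\log(1+\ell_t).$$
Then $\Lambda\ge\frac12\sum_t\ell_t\ge k\theta^2/(2N)$. The AM–GM inequality for the eigenvalues of $V_0^{-1}V$ gives
$$\frac\Lambda n\le\log\Big(1+\frac{4R^2k}{N\theta^2}\Big)\le\log\Big(1+c\,\frac\Lambda n\Big)\le\log(2c)+\frac\Lambda{2n},\qquad c=\frac{8nR^2}{\theta^4}.$$
Thus $\Lambda\le nL$, and the other two claims follow. ∎

**Proof of Lemma 7(ii).** Fix an active time $t<\tau$, and drop the index. Since $D_t\le1$, the error $\hat e=(\widehat\Theta-\Theta)\phi$ satisfies $|\hat e|\le r\le\kappa\nu/r$.

The update has the form in Lemma 8, with noise $\xi'=\hat e+\mathrm{clip}(\xi-\hat e)$. This is the projection of $\xi$ onto the ball of radius $2\kappa\nu/r$ around $\hat e$. That ball contains the centered ball of radius $\kappa\nu/r$. Therefore
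$$|\xi'|\le\min\{|\xi|,\,3\kappa\nu/r\},\qquad|\xi-\xi'|\le(|\xi|-\kappa\nu/r)_+\le\frac{r|\xi|^2}{4\kappa\nu}.$$

Put $Y=\xi'/\sqrt\nu$ and $f=\hat e/\sqrt\nu$. We have $\mathbb E_t\xi=0$, $\mathbb E_t|\xi|^2\le\nu$ and $r^2/\nu=N\ell$. Hence
$$\mathbb E_t|Y|^2\le1,\qquad|\mathbb E_tY|^2\le\frac{N\ell}{16\kappa^2},\qquad|Y|\le\frac{3\kappa}{\sqrt{N\ell}},\qquad|f|\le\sqrt{N\ell}.$$
Since $N\ge\kappa^2$, condition (b) of Lemma 9 holds for $\lambda=1/(18\kappa)$. Under (LT), condition (a) holds. In either case, Lemmas 8 and 9 give
$$\log\mathbb E_te^{\lambda N(D_{t+1}-D_t)}\le\lambda\ell_t\Big(2+\frac N{8\kappa^2}\Big).$$
This inequality is trivial at inactive times. By part (i), its right sides sum to at most $\lambda(4nL+N/4)$. Ville's inequality now shows that, with probability at least $1-\delta/3$, for all $t$,
$$N(D_{t\wedge\tau}-D_0)\le4nL+\frac N4+\frac1\lambda\log\frac3\delta=\frac N2.$$
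Since $D_0=\|\Theta\|_F^2/(4nR^2)\le1/4$, this forces $\tau=\infty$. ∎

## Appendix C: Obtaining the Gain Bound

We prove Theorem 3. Before time $\tau$, the true system is feasible at the start of every epoch. So $\tilde p\le\|P\|\le R$, and Lemma 7(ii) applies.

For $t<\tau$, let $\widetilde P$ be the matrix in use at time $t$. Define $U_t=R+|x_t|^2_{\widetilde P}$ and $U_t^+=R+|x_{t+1}|^2_{\widetilde P}$. Put $U_t=0$ for $t\ge\tau$, and let $\eta=(1-\rho)/2\ge1/(2R)$.

**Step 1: The prediction error.** Suppose that the current epoch began at $t'$. Then $V_t\succeq V_{t'}$ and $\det V_t<4\det V_{t'}$, so $V_t\preceq4V_{t'}$. Also $\|\widetilde\Theta-\Theta\|_{V_{t'}}\le2$. Therefore
$$\varepsilon_t=|(\widetilde\Theta-\Theta)\phi_t|\le\min\{4r_t,\,2R\}.$$

**Step 2: Inactive times.** The noise contributes at most $\|P\|+\rho|z_t|^2$ to $\mathbb E_tU_t^+$. Apply Lemma 2 with $4R\theta$ in place of $\eta$. Since $\varepsilon_t\le4\theta$ and $U_t\le Rs_t^2$, its two error terms total at most $12R\theta s_t^2=s_t^2/(4R^2)$. Hence
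$$\mathbb E_tU_t^+\le U_t-(1-\rho)\Big(1-\frac1{4R}\Big)|z_t|^2+\Big(1+\frac1{4R}\Big)\|P\|.\tag{4}$$

**Step 3: Active times.** Put $g_t=1+2\tilde p\varepsilon_t^2/\eta$ at active times, and $g_t=1$ otherwise. By Lemma 2 and (4), for all $t<\tau$,
$$\mathbb E_tU_t^+\le g_tU_t-\eta|z_t|^2+2R.\tag{5}$$
Consider an active time. If $r_t^2\le1/\tilde p$, then $\tilde pr_t^2=N\ell_t$, so $\log g_t\le32N\ell_t/\eta$. Otherwise $N\ell_t=1$, and $\log g_t\le\log(1+16R^4)\le LN\ell_t$.

Let $j_t=R$ if an epoch ends after step $t$, and $j_t=1$ otherwise. This factor is $\mathcal F_t$-measurable. Since $I\preceq\widetilde P\preceq RI$ before $\tau$, we have $U_{t+1}\le j_tU_t^+$. By Lemma 7(i), at most $nL$ epochs end. So for all $t\le\tau$, the product $\Pi_t=\prod_{i<t}g_ij_i$ is at most the constant $\bar\Pi$ defined by
$$\log\bar\Pi=2nLN(L+32/\eta)+nL\log R.$$

**Step 4: Summing.** By (5), for $t<\tau$,
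$$\mathbb E_t[U_{t+1}/\Pi_{t+1}]\le U_t/\Pi_t-\eta|z_t|^2/\bar\Pi+2R.$$
It follows that
$$\mathbb EU_T+\eta\,\mathbb E\,\mathrm{Cost}_{T\wedge\tau}\le\bar\Pi\,(R+R|x_0|^2+2RT).\tag{6}$$
Markov's inequality and Lemma 7(ii) prove part (i) with $G=18R^2\bar\Pi/\delta$. The stated order follows from $L=O(\log(nR))$ and the definition of $N$.

**Step 5: The long-run cost.** Every path has finitely many active times. Choose a deterministic $t_0$ such that an active time $t\ge t_0$ exists with probability at most $\delta/3$. Let $\tau'$ be the minimum of $\tau$ and the first such time, and let $\mathcal E=\{\tau'=\infty\}$. Then $\Pr(\mathcal E)\ge1-\delta$.

No epoch ends at an inactive time. Summing (4) over $t_0\le t<T\wedge\tau'$ therefore gives
$$(1-\rho)\Big(1-\frac1{4R}\Big)\,\mathbb E\!\!\sum_{t_0\le t<T\wedge\tau'}\!\!|z_t|^2\le\mathbb EU_{t_0}+T\Big(1+\frac1{4R}\Big)\|P\|.$$
By (6), both $\mathbb EU_{t_0}$ and $\mathbb E[\mathbb 1_{\mathcal E}\mathrm{Cost}_{t_0}]$ are finite. Dividing by $T$ proves part (ii). ∎

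## Appendix D: A Polynomial-Time Controller

We prove Theorem 4. Fix the horizon $h=\lceil8R^5\rceil+1$. In this appendix, $C\ge1$ denotes constants that depend only on $R$. We will choose $\omega\in(0,1]$, and then $\theta$, as functions of $R$.

**The controller.** Run the estimator of Section 4.1 at every step, with $v_t=1$. At a decision time $t$, put
$$x=x_t,\qquad s^2=R+|x|^2,\qquad W=(V_t+I)^{-1},\qquad\bar\Theta=\widehat\Theta_tV_tW.$$
For an input sequence $\mathbf u\in\mathbb R^{mh}$, let $\bar Z(x,\mathbf u)$ be the noiseless trajectory $(z_0,\dots,z_{h-1})$ of $\bar\Theta$ started at $x$. Apply $|\cdot|_W$ to trajectories blockwise.

1. If $|\bar Z(x,0)|_W>\omega s$, play zero for $h$ steps.
2. Otherwise, if some unit vector $\mathbf u$ has $|\bar Z(0,\mathbf u)|_W>2\omega$, play the sequence $s\mathbf u$.
3. Otherwise, play only the first input of $\bar{\mathbf u}=\arg\min_{\mathbf u}|\bar Z(x,\mathbf u)|^2$.

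Then make the next decision. Case 2 is a singular value computation, and case 3 is a least-squares problem. We call cases 1 and 2 *explorations*. In both, the sequence $\mathbf u'$ that is played satisfies $|\mathbf u'|\le s$ and $|\bar Z(x,\mathbf u')|_W>\omega s$.

**Step 1: Comparing trajectories.** Consider a decision time $t<\tau$. We have $W\preceq I$ and $W\preceq V_t^{-1}$. The matrix
$$(\bar\Theta-\Theta)W^{-1/2}=(\widehat\Theta_t-\Theta)V_tW^{1/2}-\Theta W^{1/2}$$
has norm at most $1+R$. So $|(\bar\Theta-\Theta)z|\le2R|z|_W$ for all $z$, and $\|\bar\Theta\|\le3R$.

Let $Z$ be the noiseless trajectory map of $\Theta$. Both $Z$ and $\bar Z$ have norm at most $C$. For the same $(x,\mathbf u)$, the difference $\Delta_i$ of their states obeys
$$\Delta_{i+1}=A\Delta_i+(\Theta-\bar\Theta)\bar z_i=\bar A\Delta_i+(\Theta-\bar\Theta)z_i,\qquad\Delta_0=0,$$
where $\bar A$ is the state block of $\bar\Theta$. Hence, at every argument,
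$$|Z-\bar Z|\le C\min\{|Z|_W,\,|\bar Z|_W\}.\tag{7}$$

**Step 2: Case 3 is nearly optimal.** Let $\mathbf u^\circ$ minimize $|Z(x,\mathbf u)|^2$. Comparing with $\mathbf u=0$ shows that $\mathbf u^\circ$ and $\bar{\mathbf u}$ have norm at most $C|x|$. In case 3, $|\bar Z(x,\mathbf u)|_W\le\omega s+2\omega|\mathbf u|$ for all $\mathbf u$. By (7), the two objectives differ by at most $C\omega s^2$ at both minimizers. Their Hessians are at least $2I$, so $|\bar{\mathbf u}-\mathbf u^\circ|^2\le C\omega s^2$.

Next, $P-P_k\preceq(R^2/k)I$. Indeed, the optimal $k$-step trajectory from $x$ visits a state of squared norm at most $R|x|^2/k$, and one can switch to $K$ there.

The first pair $z^\circ=(x,u_0^\circ)$ satisfies $|z^\circ|^2+|\Theta z^\circ|^2_{P_{h-1}}=|x|^2_{P_h}\le|x|_P^2$. In particular, $|\Theta z^\circ|^2\le R|x|^2$. So the pair $z_t$ that is played satisfies
$$|z_t|^2+|\Theta z_t|_P^2\le|x|_P^2+\Big(\frac{R^3}{h-1}+C\sqrt\omega\Big)s^2.$$
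Choose $\omega$ so that the bracket is at most $1/(4R^2)$. Then (4) holds for $U_t=R+|x_t|_P^2$ and $U_t^+=U_{t+1}$.

**Step 3: Explorations are informative.** In an exploration, the actual trajectory $\mathbf z=(z_t,\dots,z_{t+h-1})$ has conditional mean $Z(x,\mathbf u')$. Since $\sigma_1\le1$, it also satisfies
$$\mathbb E_t\big[|\mathbf z|^2+|x_{t+h}|^2\big]\le Cs^2.\tag{8}$$
Let $\mathcal A$ be the event that one of these $h$ times is active. Outside $\mathcal A$, the matrix $V$ does not change, so $|\mathbf z|_W^2\le\theta^2(hR+|\mathbf z|^2)$. By (7), Jensen's inequality, Cauchy–Schwarz and (8),
$$\omega s/C\le|Z(x,\mathbf u')|_W\le\mathbb E_t|\mathbf z|_W\le Cs\big(\theta+\Pr(\mathcal A\mid\mathcal F_t)^{1/2}\big).$$
With $\theta=\omega/(2C^2)$, we get $\Pr(\mathcal A\mid\mathcal F_t)\ge\theta^2$. Hence $\mathbb E_te^{-\mathbb 1_{\mathcal A}}\le e^{-\theta^2/2}$.

By Lemma 7(i), at most $M=2nLN/\theta^2$ explorations contain an active time. Iterating the last bound, the probability that $k$ explorations start before $\tau$ is at most $e^{M-k\theta^2/2}$. This is at most $\delta/3$ for $k=\lceil2\theta^{-2}(M+\log(3/\delta))\rceil$.

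**Step 4: Summing.** If the $i$th decision occurs at time $t$, put $Q_i=U_t+\eta\,\mathrm{Cost}_t$, where $\eta=(1-\rho)/2$ and $i$ starts at $0$. By (4), the conditional mean of $Q_{i+1}$ is at most $Q_i+2R$ in case 3. By (8), it is at most $CQ_i$ in an exploration.

Stop at the first decision at which $t\ge\tau$ or the $k$th exploration would start. If $k_i$ counts the explorations before decision $i$, the stopped process $Q_iC^{-k_i}-2Ri$ is a supermartingale. Stopping occurs with probability at most $2\delta/3$, and $T$ decisions cover at least $T$ steps. Markov's inequality gives the claim with $G=18R^2C^k/\delta$. ∎

## Appendix E: Bounding the Moments

We prove Theorem 5. Here $C$ denotes constants that depend on $(n,R,p,\sigma_1,q)$ but not on $H$. Put
$$b=1/\sigma_1,\qquad\eta=(1-\bar\rho)/2,\qquad\alpha=2q,\qquad\zeta_t=w_t/(\sigma_1s_t).$$
Then $\mathbb E_t\zeta_t=0$, $\mathbb E_te^{|\zeta_t|^2}\le e$ and $8\alpha\bar\rho\le\eta/2$. We analyze one period $0\le t<H$. Define $U_t$, $U_t^+$ and $\varepsilon_t$ as in Appendix C, with $b^2$ in place of $R$ and without stopping. Let $g_t=1+2p\varepsilon_t^2/\eta$.

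**Step 1: Drift of a power.** Drop the time index, and put $\vartheta=s^2/(gU)\in[1/(pg),1]$. Lemma 2 gives $|\Theta z|^2_{\widetilde P}\le gU$ and
$$\frac{U^+}{gU}\le1-(1-\eta)\vartheta+\frac{b^2}{gU}+\langle h,\zeta\rangle+\bar\rho\vartheta|\zeta|^2,\qquad h=\frac{2\sigma_1s\widetilde P\Theta z}{gU}.$$
Here $|h|^2\le4\bar\rho\vartheta$. Using $1+y\le e^y$, Cauchy–Schwarz, (3) and Jensen's inequality,
$$\log\mathbb E_t\Big(\frac{U^+}{gU}\Big)^\alpha\le\alpha\Big(-\vartheta(1-\eta-\bar\rho-8\alpha\bar\rho)+\frac{b^2}{gU}\Big)\le\alpha\Big(-\frac{\eta\vartheta}2+\frac{b^2}{gU}\Big).$$
Let $\gamma=\alpha\eta/(4p)$. If $U\ge4pb^2/\eta$, the right side is at most $-\gamma/g\le-\gamma+\alpha\log g$. Otherwise it is at most $\alpha$. In both cases,
$$\mathbb E_t(U_t^+)^\alpha\le g_t^{2\alpha}\big(e^{-\gamma}U_t^\alpha+C\big).$$

Let $j_t=p$ if an epoch ends after step $t$, and $j_t=1$ otherwise. Both $g_t$ and $j_t$ are $\mathcal F_t$-measurable, and $U_{t+1}\le j_tU_t^+$. With $\Pi_t=\prod_{i<t}g_i^2j_i$, we obtain
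$$\mathbb E(U_t/\Pi_t)^\alpha\le e^{-\gamma t}U_0^\alpha+C.\tag{9}$$

**Step 2: Counting epochs.** Let $\ell_t=\sigma_1^{-2}|\phi_t|^2_{V_t^{-1}}$ and $\Lambda=\sum_{t<H}\log(1+\ell_t)$. Let $J$ be the number of completed epochs. Then $\Lambda\ge J\log4$, so $\log\det V_H=\Lambda-J\log2\ge\Lambda/2$. Since $V_H\preceq(1+H/\sigma_1^2)I$,
$$J\le\Lambda\le2n\log(1+H/\sigma_1^2).\tag{10}$$

**Step 3: Summing the estimation errors.** Let $D^{(k)}$ be the value of $\|\widehat\Theta-\Theta\|_V^2$ at the start of epoch $k$, for $k=0,\dots,J$. Let $S_k$ be the sum of the increments from Lemma 8 during that epoch, and put $S=\sum_{k\le J}S_k$. Lemma 9(a) with $Y=\zeta_t$ gives $\mathbb Ee^{(S-2\Lambda)/18}\le1$. By (10),
$$\mathbb Ee^{S/18}\le(CH)^C.\tag{11}$$

Forgetting gives $2^{1/n}D^{(k+1)}=D^{(k)}+S_k$ for $k<J$. Moreover $D^{(J)}+S_J\ge0$. Telescoping,
$$(2^{1/n}-1)\sum_{k=1}^JD^{(k)}=D^{(0)}-D^{(J)}+\sum_{k<J}S_k\le D^{(0)}+S.$$
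Since $2^{1/n}-1\ge1/(2n)$ and $D^{(0)}\le nR^2$, we conclude that
$$\sum_{k=0}^JD^{(k)}\le2nS+C.\tag{12}$$

**Step 4: The growth factor.** At the start of epoch $k$, the choice of $\widetilde\Theta$ gives $\|\widetilde\Theta-\Theta\|_V^2\le4D^{(k)}$. As in Step 1 of Appendix C, it follows that $\varepsilon_t^2\le16\sigma_1^2D^{(k)}\ell_t$ throughout the epoch.

The steps of the epoch that do not end it have $\prod(1+\ell_t)<4$, and so $\sum\ell_t\le3$. They contribute at most $96\bar\rho D^{(k)}/\eta$ to $\sum_t\log g_t$. A step that ends an epoch has $g_t^2j_t\le C$, because $\varepsilon_t\le2R$. By (10) and (12),
$$\log\Pi_H\le\frac{384\bar\rho n}{\eta}\,S+C\log(CH).$$
The hypothesis on $q$ gives $384\alpha\bar\rho n/\eta\le1/18$. So (11) and Jensen's inequality yield $\mathbb E\Pi_H^\alpha\le(CH)^C$.

**Step 5: Contraction over a period.** Since $\Pi_t\le\Pi_H$, Cauchy–Schwarz and (9) give
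$$\mathbb EU_t^q\le(CH)^C\big(e^{-\gamma t/2}|x_0|^{2q}+1\big)\qquad(t\le H).$$
Fix $H$ so large that $(CH)^Ce^{-\gamma H/2}\le1/2$. Because $|x_H|^2\le U_H$, we get $\mathbb E|x_H|^{2q}\le\frac12|x_0|^{2q}+(CH)^C$. The same bounds hold conditionally in every later period. Iterating them, and using $|z_t|^2\le U_t$, proves the theorem. ∎

## Appendix F: The Lower Bounds

We prove Theorem 6.

**The instances.** Let $\beta=128$, $\chi=2/\sqrt{p-1}\le1$ and $\sigma=\sigma_1/2$. For $v\in\mathbb R^m$, let the first coordinate $X_t$ of the state follow
$$X_{t+1}=\beta X_t+\beta\chi\langle v,u_t\rangle+\sigma|z_t|\,\mathsf g_t,$$
where the $\mathsf g_t$ are independent standard Gaussians. All other coordinates are mapped to zero. Write $\Pr_v$ for the law of the trajectory. The noise satisfies (LT), since $\mathbb Ee^{\mathsf g^2/4}=\sqrt2$. Also $X_t\ne0$ almost surely.

Suppose that $1/2\le|v|\le2$. Then $\|\Theta\|\le\beta\sqrt5\le300$. Without noise, the input $u=-Xv/(\chi|v|^2)$ reaches zero in one step, so $\|P\|\le1+4/\chi^2=p$. These systems therefore lie in $\mathcal S(300,p)$. The ratio $\Gamma=\beta\chi/\sigma$ satisfies
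$$16\beta^2\le\Gamma^2\le20\beta^2/\bar\rho.$$

The next lemma shows that an input cannot stop the growth while its predictable effect is smaller than the noise.

**Lemma 10.** *If $X\ne0$ and $X'\sim\mathcal N(\beta X+\mu,\varsigma^2)$ with $\varsigma>0$ and $|\mu|\le\varsigma$, then $\mathbb E|X'|^{-1/2}\le\frac12|X|^{-1/2}$.*

*Proof.* The ratio $Y=X'/(\beta X)$ has law $\mathcal N(1+\mu',\varsigma'^2)$ with $|\mu'|\le\varsigma'$. For $|y|\le1/2$, put $r=(y-1-\mu')/\varsigma'$. Then $1/2\le\varsigma'(|r|+1)$. With $\varphi$ the standard normal density, the density of $Y$ at $y$ is
$$\varphi(r)/\varsigma'\le2(|r|+1)\varphi(r)\le3/2.$$
Hence $\mathbb E|Y|^{-1/2}\le\sqrt2+\frac32\int_{-1/2}^{1/2}|y|^{-1/2}dy=4\sqrt2=\sqrt\beta/2$. ∎

Let $\mathcal G_T=\{|X_T|\ge2^T\}$, where $T\ge6$.

**Step 1: Rare long transients.** Under $\Pr_0$, Lemma 10 gives $\mathbb E|X_T|^{-1/2}\le2^{-T}$. So $\Pr_0(\mathcal G_T)\ge1-2^{-T/2}\ge1/2$. For the first $T$ transitions, the chain rule gives
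$$\frac1m\sum_{i=1}^m\mathrm{KL}(\Pr\nolimits_0\,\|\,\Pr\nolimits_{e_i})=\frac{\Gamma^2}{2m}\sum_{t<T}\mathbb E_{v=0}\frac{|u_t|^2}{|z_t|^2}\le\frac{T\Gamma^2}{2m}.$$
By data processing, each divergence is at least $\Pr_0(\mathcal G_T)\log(1/\Pr_{e_i}(\mathcal G_T))-\log2$. So some $i$ satisfies
$$\Pr\nolimits_{e_i}(\mathcal G_T)\ge\tfrac14\exp(-T\Gamma^2/m).\tag{13}$$
One index $i$ satisfies (13) for infinitely many $T$. Along those times, $\mathbb E|x_T|^{2q}\ge\frac14\exp\big(T(2q\log2-\Gamma^2/m)\big)$. This proves part (ii) with $C_0=20\beta^2$.

**Step 2: Typical transients.** Suppose that $6\le T\le m^2/(8\Gamma^4)$, and draw $v\sim\mathcal N(0,I/m)$. At time $t$, the controller in effect observes $\langle v,\psi_t\rangle+\mathsf g_t$, where $\psi_t=\Gamma u_t/|z_t|$ has norm at most $\Gamma$. Given the observations and the controller's randomness, the posterior of $v$ is $\mathcal N(\mu_t,\Sigma_t)$ with $\Sigma_t\preceq I/m$.

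The means $\mu_t$ form a martingale started at zero. Its increments have conditional second moment
$$\frac{|\Sigma_t\psi_t|^2}{1+\psi_t^\top\Sigma_t\psi_t}\le\frac{\Gamma^2}{m^2}.$$
By Doob's inequality, the event $\mathcal B=\{|\mu_t|\le1/\Gamma\text{ for all }t<T\}$ has probability at least $1-T\Gamma^4/m^2\ge7/8$.

The predictive law of $X_{t+1}$ is Gaussian, with mean $\beta X_t+\beta\chi\langle\mu_t,u_t\rangle$ and standard deviation at least $\sigma|z_t|$. When $|\mu_t|\le1/\Gamma$, we have $\beta\chi|\langle\mu_t,u_t\rangle|\le\sigma|z_t|$, so Lemma 10 applies. Therefore $\mathbb E[\mathbb 1_{\mathcal B}|X_T|^{-1/2}]\le2^{-T}$, and
$$\Pr(\mathcal G_T)\ge7/8-2^{-T/2}\ge3/4.$$
The condition on $T$ forces $m\ge15$, so Chebyshev's inequality gives $\Pr(|v|\notin[1/2,2])\le32/(9m)\le1/4$. Hence some $v$ with $1/2\le|v|\le2$ has $\Pr_v(\mathcal G_T)\ge1/2$.

**Step 3: Combining the bounds.** Recall that $\Gamma^2\le20\beta^2/\bar\rho$. For a small enough absolute constant $c_0$, the hypothesis of part (i) implies that
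$$T\le\frac{m^2}{8\Gamma^4}\qquad\text{or}\qquad\frac{T\Gamma^2}m\le\frac13\log\frac1\delta.$$
In the first case, Step 2 gives probability at least $1/2>\delta$. In the second, (13) gives probability at least $\delta^{1/3}/4>\delta$. ∎
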